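# The Sample Complexity of Empirical Risk Minimization in Multistage Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample average approximation (SAA) of $H$-stage stochastic convex programs with a $d$-dimensional state and Lipschitz value functions. SAA replaces the noise of each stage by $n$ samples and acts greedily with respect to the resulting value functions. We prove that every such policy has excess cost at most $\epsilon$ per stage on the true problem once
$$n=O\Big(\frac1{\epsilon^2}+\frac d\epsilon\,\log\big(2\min\{H,1/\epsilon\}\big)\Big),$$
and that this is tight up to the logarithm. Existing multistage analyses need order $d/\epsilon^2$ samples. Our result requires no smoothness, strong convexity or regularization. For two stages, it determines the sample complexity of empirical risk minimization up to a constant factor. When all stages share one sample, we show that $O(\epsilon^{-2})+\widetilde O(Hd/\epsilon)$ samples suffice, and that linear growth in $H$ is necessary even when $d=O(\log H)$.

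## 1 Introduction

A standard way to make sequential decisions under uncertainty is to replace the noise by a finite sample and solve the resulting model. This is called sample average approximation in stochastic programming and empirical risk minimization (ERM) in learning theory. It supplies the model on which solvers such as stochastic dual dynamic programming are run (Pereira and Pinto, 1991; Shapiro, 2011). The classical analysis approximates each expected cost-to-go uniformly over the state space. In dimension $d$, this takes about $d/\epsilon^2$ samples per stage (Shapiro and Nemirovski, 2005; Shapiro, 2006).

For a single convex decision, this analysis is loose. Feldman (2016) showed that uniform convergence can require $d/\epsilon^2$ samples, and that ERM can require $d/\epsilon$. Carmon, Livni and Yehudayoff (2024) then proved that $\widetilde O(d/\epsilon+1/\epsilon^2)$ samples suffice for every empirical minimizer.

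To our knowledge, no such improvement was known for more stages. The difficulty is that each decision depends on the samples of all later stages, and errors travel through the state over the whole horizon. We ask how many samples per stage SAA needs in a multistage convex problem.

| Setting | Analysis | Samples per stage |
|---|---|---|
| two stages (ERM) | Carmon et al. (2024) | $\epsilon^{-2}+d\epsilon^{-1}\log(1/\epsilon)$ |
| | **Corollary 1** | $\epsilon^{-2}+d\epsilon^{-1}$ |
| | lower bound (Feldman, 2016) | $\epsilon^{-2}+d\epsilon^{-1}$ |
| $H$ stages, independent samples | uniform convergence (Shapiro, 2006)$^\dagger$ | $\widetilde O(d\epsilon^{-2})$ |
| | **Theorem 1** | $\epsilon^{-2}+d\epsilon^{-1}\log(2\min\{H,1/\epsilon\})$ |
| | lower bound (**Theorem 2**) | $\epsilon^{-2}+d\epsilon^{-1}$ |
| $H$ stages, shared sample | uniform convergence (Shapiro and Cheng, 2021)$^\dagger$ | $\widetilde O(H^2d\epsilon^{-2})$ |
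| | **Theorem 3** | $\epsilon^{-2}+\widetilde O(Hd\epsilon^{-1})$ |
| | lower bound (**Theorem 4**) | $H$, for constant $\epsilon$ and $d=O(\log H)$ |

**Table 1: Sample sizes for SAA.** The target is excess cost $\epsilon$ per stage, with Lipschitz constants and diameters of order one. The papers marked $\dagger$ treat first-stage decisions and discounted values, respectively. Their entries show what the same argument gives for policies in our setting.

**Model and our results.** We allow hard constraints, nonsmooth costs and arbitrary dependence of the costs on past noise. We measure the true expected cost of the entire SAA policy. With $n$ independent samples at each stage, we prove that its excess cost per stage is
$$O\Big(\frac1{\sqrt n}+\frac dn\log\big(2\min\{H,\lceil n/d\rceil\}\big)\Big).$$
The first term has no dimension dependence, and the whole expression stays bounded as $H$ grows. Up to the logarithm, SAA generalizes as well over any horizon as it does for one decision.

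When the noise is identically distributed, it is natural to use one sample for all stages. The leading term is then still $1/\sqrt n$, but the horizon matters. We give a problem on which every exact SAA policy has constant excess cost per stage whenever $n\le H/4$.

Two gaps remain. We do not know whether the logarithm above is needed for long horizons. For a shared sample, we do not determine the joint dependence on $d$ and $H$.

### 1.1 Overview of Techniques

**Fixed multipliers absorb the leading term.** Duality for the true problem gives bounded multipliers $\lambda_h$ that do not depend on the sample. We write each empirical value function as a constant, plus $\langle\lambda_h,x\rangle$, plus a bounded nonnegative residual. The constants cancel when two policies are compared. The linear part has sampling error $1/\sqrt n$ in every dimension. Only the residual requires a cover of the state space.

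**A total variance bound for the residual.** For one decision, it suffices to bound the variance of the residual by its mean. Doing so at every stage loses a factor $H$, because each mean can be as large as the total excess cost. We instead show that the residuals form a bounded process whose downward drift is paid for by excess cost and sampling error. Their conditional variances therefore sum to a constant multiple of these two quantities.

**Stability for a shared sample.** With a shared sample, the residual depends on the points at which it is evaluated. Replacing one point changes it by only $O(H/n)$, which lets us use a moment inequality for stable algorithms.

## 2 Related Work

**ERM in stochastic convex optimization.** Shalev-Shwartz et al. (2009) showed that ERM can fail in high dimension although regularized ERM succeeds. Theorem 2 repeats the construction of Feldman (2016) across stages. The closest work to ours is Carmon et al. (2024), who split the loss into its linearization at the optimum and a nonnegative Bregman remainder. Our decomposition is a dynamic version of theirs. Liu and Tong (2024) obtain bounds without metric entropy for static problems, using strong convexity or regularization.

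**Multistage stochastic programming.** Shapiro (2006) and Reaiche (2016) study the size of the SAA scenario tree. Shapiro and Cheng (2021) treat stationary discounted problems, and Milz and Shapiro (2025) prove central limit theorems for SAA values. Other algorithms avoid dimension dependence by using stochastic approximation (Lan and Zhou, 2021; Zhang and Jaillet, 2025). Şen, Hu and Kuhn (2026) reduce the number of scenarios for nested expectations by multilevel sampling. Our subject is unmodified SAA, and our bounds concern the branching factor of its tree. The multipliers we use are a form of classical stochastic programming duality (Rockafellar and Wets, 1976; Brown and Smith, 2014).

**Variance and stability arguments.** Azar et al. (2013, 2017) used the law of total variance to sharpen horizon dependence in reinforcement learning. Agarwal, Jin and Zhang (2023) combine it with a split of the regression target, so that a large covering number multiplies only a low-variance residual. We use both techniques, with the fixed part of the target supplied by duality. For shared samples, we use an inequality of Bousquet et al. (2020), which builds on Feldman and Vondrák (2019), with the centering of Klochkov and Zhivotovskiy (2021).

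## 3 Preliminaries

Let $\xi_1,\dots,\xi_H$ be independent, with laws $P_1,\dots,P_H$ on standard Borel spaces. The initial state $x_0\in\mathcal X_0$ is fixed. At stage $h$, the decision maker observes $\xi_h$, chooses $x_h\in\mathcal X_h\subset\mathbb R^d$, and pays
$$f_h(x_{h-1},x_h;\xi_{1:h})\in\mathbb R\cup\{+\infty\}.$$
Infinite values encode constraints. Since the cost may depend on the whole history, the model includes dependent data generated by a simulator with seeds $\xi_h$. The problem is *stagewise independent* if $f_h$ depends on the history only through $\xi_h$.

We usually omit the history from the notation. The operator $P_h$ integrates out $\xi_h$ with $\xi_{1:h-1}$ held fixed, and $\operatorname{Var}_h$ is the corresponding variance. The value functions are given by $W_H=0$ and
$$V_h(x)=\min_{y\in\mathcal X_h}\{f_h(x,y)+W_h(y)\},\qquad W_{h-1}(x)=P_hV_h(x).\tag{1}$$

A *policy* $\pi$ is a sequence of Borel decisions $x_h=x_h(\xi_{1:h})$ with finite costs. Its expected cost is $J(\pi)=\mathbb E\sum_hf_h(x_{h-1},x_h)$. The optimal cost is $J_\star=W_0(x_0)$, and the excess cost per stage is
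$$\mathcal E(\pi)=\frac{J(\pi)-J_\star}{H}.$$

**Assumption 1 (Convexity and Lipschitz values).** The following hold for every stage and history.

1. The set $\mathcal X_h$ is convex and compact, with Euclidean diameter at most $D$.
2. The cost $f_h$ is convex and lower semicontinuous in $(x,y)$. It is jointly Borel, and its finite values are uniformly bounded.
3. The function $V_h$ is finite and $L$-Lipschitz on $\mathcal X_{h-1}$. For every sample, so is the empirical value function $\widehat V_h$ of Section 4.

The bound on finite costs only ensures integrability and does not enter our results. All minimizations below are of lower semicontinuous functions over compact sets, so Borel minimizers exist (Brown and Purves, 1973). In particular, there is an optimal policy $\pi_\star$.

**Example 1 (Lipschitz costs).** If each $f_h$ is finite and $L$-Lipschitz in its first argument, the third condition holds automatically. Taking $H=2$, $f_1=0$ and $f_2=\ell(x_1,\xi_2)$ gives ordinary stochastic convex optimization.

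**Example 2 (Convex control).** Suppose $x_h=A_hx_{h-1}+B_ha_h+w_h$ on an invariant ball, with random coefficients and $\|A_h\|\le\rho<1$. The control $a_h$ lies in a fixed compact convex set. The cost is bounded, continuous, jointly convex and $G$-Lipschitz in the state. Minimizing out the control gives our model. Applying the same controls from two starting states shows that one can take $L=G/(1-\rho)$ under any noise law.

Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Algorithm

**Algorithm 1 (Sample average approximation).**

1. For each $h$, let $\widehat P_h$ be the empirical law of $n$ independent draws from $P_h$.
2. Define $\widehat V_h$ and $\widehat W_h$ by (1), with $\widehat P_h$ in place of $P_h$.
3. On the true noise sequence, choose at each stage any $x_h$ satisfying
$$f_h(x_{h-1},x_h)+\widehat W_h(x_h)\le\widehat V_h(x_{h-1})+\eta.\tag{2}$$

We call a policy satisfying (2) an *$\eta$-SAA policy*. Its tie-breaking may depend on the entire sample. Randomized policies are covered by conditioning on their random seed.

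**Sampling schemes.** Under *independent sampling*, the samples of different stages are independent. Under *shared sampling*, all $P_h$ are equal and one sample is used at every stage.

## 5 Main Result and Applications

**Theorem 1 (Excess cost of SAA).** *Suppose Assumption 1 holds and sampling is independent. Let $M=\min\{H,\lceil n/d\rceil\}$. With probability at least $1-\delta$, every $\eta$-SAA policy satisfies*
$$\mathcal E(\pi)\le CLD\left(\frac1{\sqrt n}+\frac{d\log(2M)}n+\sqrt{\frac{\log(2/\delta)}{Hn}}\right)+\frac32\eta.$$

The proof uses two facts about the sample: stages are independent, and for each fixed history, $\widehat P_h$ consists of $n$ independent draws. The draws may therefore vary measurably with the history. For countable noise spaces, this includes conditional sampling with fresh draws at every node.

Both of the first two terms are necessary.

**Theorem 2 (Lower bound).** *For all $H\ge2$ and $n,d\ge1$, there is a stagewise independent problem with identically distributed noise, $L=1$ and $D=2$, with the following property. Under either sampling scheme, some tie-breaking rule gives a $0$-SAA policy whose excess cost, averaged over the sample, is at least*
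$$c\min\{1,\ n^{-1/2}+d/n\}.$$

### 5.1 ERM and First-Stage Decisions

For $H=2$, the logarithm in Theorem 1 is a constant. Integrating its tail bound in Example 1, and using the instances that prove Theorem 2, gives the following.

**Corollary 1 (ERM).** *Consider bounded convex $1$-Lipschitz losses on the unit ball of $\mathbb R^d$, and let $\epsilon\le c$. The sample size needed for every ERM rule to have expected excess risk at most $\epsilon$ is $\Theta(\epsilon^{-2}+d/\epsilon)$.*

The stochastic programming literature often takes $\xi_1$ deterministic and measures the error of the first decision by $f_1(x_0,x_1)+W_1(x_1)-J_\star$. This is at most $H\mathcal E(\pi)$ for any policy that starts with $x_1$.

**Corollary 2 (First-stage decisions).** *In the setting of Theorem 1, let $L=D=1$ and let $\xi_1$ be deterministic. With probability at least $1-\delta$, every optimal first-stage decision of the SAA problem has error at most $\epsilon$, provided that*
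$$n\ge C\left(\frac{H^2+H\log(2/\delta)}{\epsilon^2}+\frac{Hd\log(2H)}\epsilon\right).$$

### 5.2 A Shared Sample

**Theorem 3 (Upper bound for a shared sample).** *Suppose Assumption 1 holds, sampling is shared and $n\ge2$. With probability at least $1-\delta$, every $\eta$-SAA policy satisfies*
$$\mathcal E(\pi)\le CLD\left(\sqrt{\frac{\log(2/\delta)}n}+\frac{H\log(2n)\,\big(d\log(2n)+\log(2/\delta)\big)}n\right)+\frac32\eta.$$

The factor $H$ cannot be removed, even with the most favorable tie-breaking.

**Theorem 4 (Lower bound for a shared sample).** *Let $H\ge20$ be a multiple of $4$. There is a stagewise independent problem with identically distributed noise that satisfies Assumption 1 with $d=O(\log H)$, $L=7$ and $D=6$, and has the following property. For every shared sample of size $n\le H/4$, every $0$-SAA policy has $\mathcal E(\pi)\ge1/16$.*

On this problem, Theorem 1 gives any fixed accuracy with $O(\log H)$ independent samples per stage. Sharing the sample can thus increase the required branching factor exponentially.

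## 6 Proof Outline

This section states the steps in the proof of Theorem 1. Appendix A proves each of them. Appendices B and C prove the other theorems.

**Notation.** In the upper bound proofs, we rescale so that $L=D=1$. The symbol $\mathbb E$ averages over the true noise sequence with the sample fixed, and $\mathbb E_S$ averages over the sample. For a function $u$ that attains its minimum, we write $\operatorname{gap}[u]=u-\min u$.

**Step 1. Multipliers for the true problem.**

**Lemma 1.** *There are Borel vectors $\lambda_h=\lambda_h(\xi_{1:h})$ with $\|\lambda_h\|\le1$, depending only on the true problem, such that the following holds. Set $\mu_{h-1}=P_h\lambda_h$ and $\mu_H=0$, and define on $\mathcal X_{h-1}\times\mathcal X_h$*
$$R_h=\operatorname{gap}\big[(x,y)\mapsto f_h(x,y)-\langle\lambda_h,x\rangle+\langle\mu_h,y\rangle\big].$$
*Then every policy satisfies $\sum_h\mathbb ER_h(x_{h-1},x_h)\le J(\pi)-J_\star$.*

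This is the only step that uses convexity.

**Step 2. Total variance of the residual.** Define the residual
$$g_h=\operatorname{gap}\big[\widehat V_h-\langle\lambda_h,\cdot\rangle\big].$$
It is $2$-Lipschitz and takes values in $[0,2]$. Define also the following functions of $\xi_{1:h-1}$:
$$
\begin{aligned}
e_h&=(\widehat P_h-P_h)\lambda_h,\\
\Delta_h(x)&=|(\widehat P_h-P_h)g_h(x)|+\|e_h\|,\\
\psi_h(x)&=\operatorname{Var}_hg_h(x)+P_hg_h(x)/H,\\
Z_h&=\sup_{x\in\mathcal X_{h-1}}\big\{|(\widehat P_h-P_h)g_h(x)|-\psi_h(x)/20\big\}.
\end{aligned}
$$
The sampling error along a policy is $\Delta(\pi)=\sum_h\mathbb E\Delta_h(x_{h-1})$.

**Lemma 2.** *For every sample and every policy,*
$$\sum_h\mathbb E\psi_h(x_{h-1})\le5\big(J(\pi)-J_\star+\Delta(\pi)\big).$$

This leads to a bound whose right side does not involve the policy.

**Proposition 1.** *For every sample and every $\eta$-SAA policy,*
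$$\mathcal E(\pi)\le\frac4H\sum_h\mathbb E\big[\|e_h\|+Z_h\big]+\frac32\eta.$$

**Step 3. Concentration.** The mean of $\|e_h\|$ over the sample is at most $1/\sqrt n$. Under independent sampling, $g_h$ is determined by the samples of stages after $h$. We can therefore bound $Z_h$ by the next lemma.

**Lemma 3.** *Let $\mathcal X\subset\mathbb R^d$ be compact with diameter at most $1$, and let $M\ge1$. Let $g(x,\xi)\in[0,2]$ be a fixed measurable function that is $2$-Lipschitz in $x$. Put*
$$\psi(x)=\operatorname{Var}_Pg(x,\cdot)+Pg(x,\cdot)/M.$$
*Let $\widehat P$ be the empirical law of $n$ independent draws from $P$. For every $u\ge0$, with probability at least $1-e^{-u}$,*
$$|(\widehat P-P)g(x,\cdot)|\le\frac{\psi(x)}{20}+C\,\frac{d\log(2M)+u}n\qquad\text{for all }x\in\mathcal X.$$

## Appendix A: Full Analysis of Theorem 1

### A.1 Existence of the Multipliers

We use the minimax theorem of Fan (1953) in the following form. Let $\mathcal U$ be a nonempty convex set, and let $\Lambda$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose a real function $\mathcal L$ is convex on $\mathcal U$, and concave and upper semicontinuous on $\Lambda$. Then $\max_\Lambda\inf_{\mathcal U}\mathcal L=\inf_{\mathcal U}\max_\Lambda\mathcal L$.

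*Proof of Lemma 1.* Let $\mathcal U$ consist of all sequences of Borel pairs $(u_h,y_h)(\xi_{1:h})\in\mathcal X_{h-1}\times\mathcal X_h$ with $f_h(u_h,y_h)<\infty$. Set $y_0=x_0$. Let $\Lambda$ consist of all sequences $\lambda_h(\xi_{1:h})$ with $\|\lambda_h\|\le1$ almost surely. The set $\mathcal U$ is nonempty and convex, and $\Lambda$ is convex and weakly compact in $L^2$. The function
$$\mathcal L(u,y,\lambda)=\mathbb E\sum_h\big[f_h(u_h,y_h)+\langle\lambda_h,y_{h-1}-u_h\rangle\big]$$
is convex in $(u,y)$, and affine and weakly continuous in $\lambda$.

Maximizing over $\lambda$ replaces each inner product by $\|y_{h-1}-u_h\|$. By (1) and the Lipschitz property,
$$
\begin{aligned}
f_h(u_h,y_h)+\|y_{h-1}-u_h\|&\ge V_h(u_h)-W_h(y_h)+\|y_{h-1}-u_h\|\\
&\ge V_h(y_{h-1})-W_h(y_h).
\end{aligned}
$$
Since $\mathbb EV_h(y_{h-1})=\mathbb EW_{h-1}(y_{h-1})$, the expectations telescope to $J_\star$. By the minimax theorem, some $\lambda\in\Lambda$ satisfies $\mathcal L(u,y,\lambda)\ge J_\star$ on all of $\mathcal U$. Fix a Borel version of it with norm at most one everywhere.

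Using $\mathbb E\langle\lambda_{h+1},y_h\rangle=\mathbb E\langle\mu_h,y_h\rangle$, we can write
$$\mathcal L(u,y,\lambda)=K+\sum_h\mathbb ER_h(u_h,y_h),$$
where $K$ does not depend on $(u,y)$. Choosing $(u_h,y_h)$ to be a Borel minimizer of $R_h$ shows that $K\ge J_\star$. For a policy, choosing $(u_h,y_h)=(x_{h-1},x_h)$ gives $J(\pi)=K+\sum_h\mathbb ER_h(x_{h-1},x_h)$. The claim follows. ∎

### A.2 Total Variance

*Proof of Lemma 2.* Let $G_h=\operatorname{gap}[\widehat W_h-\langle\mu_h,\cdot\rangle]$. Then $0\le G_h\le2$ and $G_H=0$. We first compare $g_h$ with $G_h$ and with $G_{h-1}$.

By the empirical Bellman equation, $\widehat V_h(x)-\langle\lambda_h,x\rangle$ equals $\min_y\{R_h(x,y)+G_h(y)\}$ plus a term independent of $x$. This minimum is nonnegative, so
$$g_h(x)\le R_h(x,y)+G_h(y)\qquad\text{for all }x,y.\tag{3}$$

Next, $\widehat W_{h-1}(x)-\langle\mu_{h-1},x\rangle$ equals $\widehat P_hg_h(x)+\langle e_h,x\rangle$ plus a term independent of $x$. Subtract its value at a minimizer. Since $g_h\ge0$ and the diameter is at most one,
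$$G_{h-1}(x)\le\widehat P_hg_h(x)+\|e_h\|\le P_hg_h(x)+\Delta_h(x).\tag{4}$$

Along the policy, write
$$Y_h=g_h(x_{h-1}),\qquad \bar Y_h=P_hY_h,\qquad U_h=G_h(x_h).$$
All three lie in $[0,2]$. Abbreviate $R_h=R_h(x_{h-1},x_h)$ and $\Delta_h=\Delta_h(x_{h-1})$, and put $Q=\sum_h\mathbb E[R_h+\Delta_h]$. Then (3) and (4) give
$$Y_h\le U_h+R_h,\qquad U_{h-1}\le\bar Y_h+\Delta_h.\tag{5}$$

If $a,b\in[0,2]$, $r\ge0$ and $a\le b+r$, then $a^2\le b^2+4r$. Applying this to both inequalities in (5),
$$\mathbb E\operatorname{Var}_hY_h=\mathbb EY_h^2-\mathbb E\bar Y_h^2\le\mathbb EU_h^2-\mathbb EU_{h-1}^2+4\,\mathbb E[R_h+\Delta_h].$$
Since $U_H=0$, summing gives $\sum_h\mathbb E\operatorname{Var}_hY_h\le4Q$.

Taking expectations in (5) and iterating up to stage $H$ also gives $\mathbb E\bar Y_h\le Q$ for each $h$. Thus $\sum_h\mathbb E\psi_h(x_{h-1})\le5Q$. Lemma 1 completes the proof. ∎

### A.3 Bounding the Excess Cost

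*Proof of Proposition 1.* For any policy, define
$$\alpha_h=f_h(x_{h-1},x_h)+\widehat W_h(x_h)-\widehat V_h(x_{h-1})\ge0.$$
Since $P_h\widehat V_h=\widehat W_{h-1}+(P_h-\widehat P_h)\widehat V_h$, telescoping gives
$$J(\pi)=\widehat W_0(x_0)+\sum_h\mathbb E\big[(P_h-\widehat P_h)\widehat V_h(x_{h-1})+\alpha_h\big].$$

Apply this identity to an $\eta$-SAA policy and to $\pi_\star$, run on the same noise. Writing $x_h^\star$ for the optimal states and subtracting,
$$J(\pi)-J_\star\le H\eta+\sum_h\mathbb E\,(P_h-\widehat P_h)\big[\widehat V_h(x_{h-1})-\widehat V_h(x^\star_{h-1})\big].\tag{6}$$
For any two states, $\widehat V_h(x)-\widehat V_h(x')=g_h(x)-g_h(x')+\langle\lambda_h,x-x'\rangle$. Both states in (6) are determined by $\xi_{1:h-1}$, so
$$J(\pi)-J_\star\le H\eta+\Delta(\pi)+\Delta(\pi_\star).\tag{7}$$

Put $Z=\sum_h\mathbb E[\|e_h\|+Z_h]$. For any policy $\pi'$, the definition of $Z_h$ and Lemma 2 give
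$$\Delta(\pi')\le\tfrac14\big(J(\pi')-J_\star+\Delta(\pi')\big)+Z,$$
and therefore
$$\Delta(\pi')\le\tfrac13\big(J(\pi')-J_\star\big)+\tfrac43Z.$$
Substituting this into (7), for both $\pi$ and $\pi_\star$, yields $J(\pi)-J_\star\le4Z+\frac32H\eta$. ∎

### A.4 Concentration

We use Bernstein's inequality in the following form. For a fixed bounded function $\varphi$, with probability at least $1-2e^{-u}$,
$$|(\widehat P-P)\varphi|\le\sqrt{\frac{2u\operatorname{Var}_P\varphi}n}+\frac{2u\|\varphi\|_\infty}n.\tag{8}$$

*Proof of Lemma 3.* For $k\ge0$, set $r_k=2^{-k}/M$. Cover $\mathcal X$ by at most $(3/r_k)^d$ closed balls of radius $r_k$. In the intersection of each ball with $\mathcal X$, choose a minimizer of the continuous function $\psi$. Given $x$, let $x^k$ be the chosen point of a ball containing $x$. Then
$$\|x^k-x\|\le2r_k,\qquad\psi(x^k)\le\psi(x).$$

Write $g(x,\cdot)=\sum_{k\ge0}\varphi_k$, where $\varphi_0=g(x^0,\cdot)$ and $\varphi_k=g(x^k,\cdot)-g(x^{k-1},\cdot)$. For $k\ge1$ we have $\|\varphi_k\|_\infty\le12r_k$, so the series converges uniformly. Because $g$ is nonnegative,
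$$P\varphi_k^2\le12r_k\,P\big[g(x^k,\cdot)+g(x^{k-1},\cdot)\big]\le24r_kM\psi(x).$$
Also $\operatorname{Var}_P\varphi_0\le\psi(x)$ and $\|\varphi_0\|_\infty\le2$. Thus, for every $k\ge0$,
$$\operatorname{Var}_P\varphi_k\le24\cdot2^{-k}\psi(x),\qquad\|\varphi_k\|_\infty\le12\cdot2^{-k}.$$

As $x$ varies, there are at most $(3/r_k)^{2d}$ possible functions $\varphi_k$. Apply (8) to each of them with
$$u_k=u+2d\log(3/r_k)+(k+2)\log2.$$
The total failure probability is at most $e^{-u}$. With $s=d\log(2M)+u$, we have $u_k\le C(k+1)s$. Summing over $k$ gives, for all $x$ simultaneously,
$$|(\widehat P-P)g(x,\cdot)|\le C\sqrt{\psi(x)s/n}+Cs/n.$$
The AM–GM inequality finishes the proof. ∎

*Proof of Theorem 1.* We bound the two sums in Proposition 1.

Fix $\xi_{1:h-1}$. The vector $e_h$ is an average of $n$ independent centered vectors, each with second moment at most one. Hence $\mathbb E_S\|e_h\|\le n^{-1/2}$. Replacing one sample point changes its norm by at most $2/n$. The bounded differences inequality gives, for $t>0$,
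$$\mathbb E_S\exp\big(t(\|e_h\|-n^{-1/2})\big)\le\exp\big(t^2/(2n)\big).\tag{9}$$
By Jensen's inequality, (9) also holds with $\mathbb E\|e_h\|$ in place of $\|e_h\|$. These quantities are independent across stages. So, with probability at least $1-\delta/2$,
$$\sum_h\mathbb E\|e_h\|\le\frac H{\sqrt n}+\sqrt{\frac{2H\log(2/\delta)}n}.\tag{10}$$

Now condition on the samples of stages after $h$, and again fix $\xi_{1:h-1}$. Then $g_h$ is a fixed function of $(x,\xi_h)$. For $M=\min\{H,\lceil n/d\rceil\}$, the function $\psi$ of Lemma 3 satisfies $\psi\le\psi_h+2d/n$. That lemma therefore gives
$$\mathbb P_S(Z_h>a+bu)\le e^{-u}\quad(u\ge0),\qquad a=\frac{Cd\log(2M)}n,\quad b=\frac Cn.$$
It follows that the conditional mean of $\exp((Z_h-a)/(2b))$ is at most $2$. By Jensen's inequality, the same holds with $\mathbb EZ_h$ in place of $Z_h$.

The variable $\mathbb EZ_h$ depends only on the samples of stages $h,\dots,H$. Integrating out the samples in the order $1,\dots,H$ gives
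$$\mathbb E_S\exp\Big(\sum_h\frac{\mathbb EZ_h-a}{2b}\Big)\le2^H.$$
So, with probability at least $1-\delta/2$,
$$\sum_h\mathbb EZ_h\le Ha+2b\big(H\log2+\log(2/\delta)\big).\tag{11}$$

Inserting (10) and (11) into Proposition 1 gives the theorem with one extra term, $C\log(2/\delta)/(Hn)$. If $\log(2/\delta)\le Hn$, the square-root term absorbs it. Otherwise the theorem follows from (6), which always gives $\mathcal E(\pi)\le2+\eta$. ∎

## Appendix B: Proof of Theorem 3

Proposition 1 holds for every sample, so only the concentration step changes. We need the following result, which is the case of Theorem 4 of Bousquet et al. (2020) in which both conditional means vanish.

**Lemma 4 (Bousquet, Klochkov and Zhivotovskiy).** *Let $S=(\zeta_1,\dots,\zeta_n)$ have independent coordinates, with $n\ge2$. Suppose each $\gamma_i(S)$ has conditional mean zero given $\zeta_i$, and also given $(\zeta_j)_{j\ne i}$. Suppose that changing any one coordinate other than $i$ changes $\gamma_i$ by at most $\beta'$. Then, for $p\ge2$,*
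$$\Big\|\sum_i\gamma_i\Big\|_{L^p}\le12\sqrt2\,p\,n\,\beta'\lceil\log_2n\rceil.$$

**Stability of the residual.** Let two samples differ in one point, and use primes for objects built from the second. Write $\operatorname{osc}(u)=\max u-\min u$, taken over the state. Let $\kappa_h$ be the supremum of $\operatorname{osc}(\widehat W_h-\widehat W_h')$ over histories.

For each history, $\widehat V_h-\widehat V'_h$ lies between the minimum and the maximum of $\widehat W_h-\widehat W'_h$. Its oscillation is therefore at most $\kappa_h$. Moreover,
$$\widehat W_{h-1}-\widehat W'_{h-1}=\widehat P(\widehat V_h-\widehat V'_h)+(\widehat P-\widehat P')\widehat V'_h.$$
Since $\operatorname{osc}(\widehat V'_h)\le1$, we get $\kappa_{h-1}\le\kappa_h+2/n$, with $\kappa_H=0$. Finally, $|\operatorname{gap}[u]-\operatorname{gap}[u']|\le\operatorname{osc}(u-u')$. Hence, everywhere,
$$|g_h-g_h'|\le\beta:=2H/n.$$

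**Concentration at one state.** Fix $h$, the history $\xi_{1:h-1}$ and a state $x$. Let $g_S(\xi)$ denote the residual as a function of $\xi_h=\xi$. Put $\bar g=\mathbb E_Sg_S$ and $\rho_S=g_S-\bar g$. For $u\ge2$, we establish three bounds.

1. The function $\bar g$ is fixed. By (8), with probability at least $1-2e^{-u}$,
$$|(\widehat P-P)\bar g|\le\sqrt{2u\operatorname{Var}_P\bar g/n}+4u/n.$$

2. The Efron–Stein inequality, applied for each $\xi$, gives $\mathbb E_S\|\rho_S\|_{L^2(P)}^2\le n\beta^2$. The norm $\|\rho_S\|_{L^2(P)}$ has bounded differences $\beta$. So, with probability at least $1-e^{-u}$,
$$\|\rho_S\|_{L^2(P)}\le2\beta\sqrt{nu}.$$

3. Let $S^i$ be $S$ with $\zeta_i$ replaced by an independent copy $\zeta_i'$, and set
$$\gamma_i=\mathbb E_{\zeta_i'}\big[\rho_{S^i}(\zeta_i)-P\rho_{S^i}\big].$$
Averaging over $\zeta_i$ gives zero. Averaging over the other coordinates also gives zero, because $\mathbb E_S\rho_S=0$. Thus Lemma 4 applies with $\beta'=2\beta$. In addition, $|(\widehat P-P)\rho_S-n^{-1}\sum_i\gamma_i|\le2\beta$. Markov's inequality with $p=u$ gives, with probability at least $1-e^{-u}$,
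$$|(\widehat P-P)\rho_S|\le C\beta u\log(2n).$$

We have $\sqrt{\operatorname{Var}_P\bar g}\le\sqrt{\operatorname{Var}_Pg_S}+\|\rho_S\|_{L^2(P)}$. Combining this with the three bounds gives, with probability at least $1-4e^{-u}$,
$$|(\widehat P-P)g_S|\le\sqrt{\frac{2u\operatorname{Var}_Pg_S}n}+\frac{CHu\log(2n)}n.\tag{12}$$

**All states and stages.** Apply (12) on a $1/n$-net of $\mathcal X_{h-1}$ of size at most $(3n)^d$. Moving to the nearest net point changes the left side by at most $4/n$ and the standard deviation by at most $2/n$. A union bound and the AM–GM inequality give
$$\mathbb P_S\big(Z_h>b(d\log(2n)+u)\big)\le e^{-u}\quad(u\ge0),\qquad b=\frac{CH\log(2n)}n.$$
Hence $\mathbb E_S\exp\big((Z_h-bd\log(2n))/(2b)\big)\le2$.

Apply Jensen's inequality to this bound and to (9), now averaging over both the history and the stage. With probability at least $1-\delta$,
$$
\begin{aligned}
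\frac1H\sum_h\mathbb EZ_h&\le bd\log(2n)+2b\log(4/\delta),\\
\frac1H\sum_h\mathbb E\|e_h\|&\le\frac{1+\sqrt{2\log(2/\delta)}}{\sqrt n}.
\end{aligned}
$$
Proposition 1 completes the proof. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 2

Let every state set be the unit ball, and let $f_h(x,y)=\ell(x,\xi_h)$. For $h<H$, the SAA decision $x_h$ may be any empirical minimizer of $\ell$ on the sample of stage $h+1$. The total excess cost is the sum of the excess risks of these $H-1\ge H/2$ decisions. It is therefore enough to give two losses, one for each term, and use the one with the larger bound.

**The term $d/n$** (Feldman, 2016). Choose a set $\mathcal V$ of at least $e^{d/8}$ unit vectors with pairwise inner products at most $1/2$. A maximal such set is this large, because a cap $\{x:\langle v,x\rangle\ge1/2\}$ has spherical measure at most $e^{-d/8}$. Let $\xi\subseteq\mathcal V$ contain each vector independently with probability $q=\min\{1/2,\ \log|\mathcal V|/(2n)\}$. Define
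$$\ell(x,\xi)=\max\Big\{0,\ \max_{v\in\xi}\langle v,x\rangle-\tfrac12\Big\}.$$
The origin has risk zero, and each $v\in\mathcal V$ has risk $q/2$.

A given $v$ is absent from the whole sample with probability $(1-q)^n\ge e^{-2qn}\ge1/|\mathcal V|$. These events are independent across $v$. So, with probability at least $1-1/e$, some $v$ is absent and is an empirical minimizer. Choosing it gives expected excess risk at least $c\min\{1,d/n\}$.

**The term $1/\sqrt n$.** Fix a unit vector $v$. Let $\ell(x,\xi)=\xi\langle v,x\rangle$, where $\xi\in\{-1,1\}$ has mean $\theta=1/(4\sqrt n)$. By Pinsker's inequality, the sample is within total variation distance $\theta\sqrt{n/2}<1/4$ of a sequence of fair signs. Its mean is therefore nonpositive with probability at least $1/4$. In that case $v$ is an empirical minimizer, and its excess risk is $2\theta$. ∎

### C.2 Proof of Theorem 4

The problem describes a trader who buys during the first half of the horizon and sells during the second. With a shared sample, the trader expects the next good on offer to be demanded later. On the true process, it keeps paying to wait for such a good.

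**Construction.** Let $N=H^2/4$, and let the noise be uniform on $\{1,\dots,N\}$. Choose unit vectors $v_1,\dots,v_N$ in dimension $O(\log N)$ with $|\langle v_i,v_j\rangle|\le1/20$ for $i\ne j$. Normalized random sign vectors have this property with positive probability. Set $\phi_j=(1,v_j)$, and define
$$\Theta=\{\theta:\|\theta\|\le3,\ \langle\theta,\phi_j\rangle\le1\text{ for all }j\},\qquad\Phi(z)=\max_{\theta\in\Theta}\langle\theta,z\rangle.$$
The function $\Phi$ is convex, nonnegative and $3$-Lipschitz. It satisfies $\Phi(0)=0$ and $\Phi(\phi_j)\le1$.

A state $(m,s,z)$ consists of a buying budget, a selling budget and a position. The initial state is $(1,1,0)$, and the state set is
$$\mathcal X=\{(m,s,z):\ m,s\in[0,1],\ \|z\|\le\sqrt2\,(2-m-s)\}.$$
The stages are as follows.

- At a stage $h\le H/2$, the trader chooses $m'\in[0,m]$, moves to $(m',s,z+(m-m')\phi_{\xi_h})$, and pays a waiting cost $m'/2$.
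- At a stage $h>H/2$, the trader chooses $s'\in[0,s]$ and moves to $(m,s',z-(s-s')\phi_{\xi_h})$.
- At stage $H$, the trader also pays $\Phi$ of the final position.

All transitions are given by linear constraints, so the costs are convex and lower semicontinuous. The set $\mathcal X$ is convex and invariant, and its diameter is less than $6$.

**Lipschitz values.** Take a policy started at $(m,s,z)$, with subsequent budgets $m_h$ and $s_h$. From another state $(\tilde m,\tilde s,\tilde z)$, use the budget $\min\{m_h,\tilde m\}$ at buying stages and $\min\{s_h,\tilde s\}$ at selling stages. The waiting costs do not increase, and the final positions differ by at most
$$\|z-\tilde z\|+\sqrt2\,\big(|m-\tilde m|+|s-\tilde s|\big).$$
Under any noise law, the value functions are thus Lipschitz with constant $3\sqrt5<7$.

**Separating vectors.** For $i\ne j$ and $b\in\{0,1\}$, there is $\theta\in\Theta$ with
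$$\langle\theta,\phi_i\rangle=1,\qquad\langle\theta,\phi_j\rangle=b,\qquad\langle\theta,\phi_k\rangle\in[-\tfrac14,0]\quad(k\ne i,j).\tag{13}$$
To see this, take $\theta=(-\frac18,\ pv_i+qv_j)$, where $p$ and $q$ solve the first two equations. Diagonal dominance gives $|p|,|q|\le\frac{9/8}{1-1/20}<\frac54$. Hence $\|\theta\|<3$ and $|\langle pv_i+qv_j,v_k\rangle|\le1/8$, which proves (13).

**Empirical values.** Fix any sample $S$ of size $n\le H/4$. Under the empirical law, a good $j\in S$ is absent from all selling stages with probability
$$\omega_j=(1-\widehat P(j))^{H/2}\le e^{-2}<1/4.$$
Let $\bar\omega=\sum_{j\in S}\widehat P(j)\omega_j$, with the sum over distinct goods. We claim that for $h<H/2$, $i\notin S$ and $\alpha\in[0,1]$,
$$\widehat W_h(1,1,0)\le\bar\omega,\qquad\widehat W_h(1-\alpha,1,\alpha\phi_i)\ge\alpha+(1-\alpha)\bar\omega.\tag{14}$$

For the first inequality, buy one unit at stage $h+1$ and sell it when the same good appears at a selling stage. This costs zero if the good appears, and at most one otherwise.

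For the second inequality, take any policy under the empirical law. Let $j=\xi_{h+1}\in S$. Let $a$ be the amount bought at that stage, and let $r=1-\alpha-a$ be the remaining budget. Let $b$ indicate that $j$ is absent from all selling stages.

On each noise path, we bound the terminal cost from below by $\langle\theta,z_H\rangle$, with $\theta$ from (13). The contributions to this inner product are as follows.

- The initial position contributes $\alpha$, and the first purchase contributes $ab$.
- Later purchases total at most $r$, so they contribute at least $-r/4$.
- Sales contribute a nonnegative amount. Indeed, $i$ never appears, and $j$ appears at a selling stage only if $b=0$.

The waiting cost is at least $r/2$. The total cost is therefore at least $\alpha+ab+r/4$. Given $j$, the amounts $a$ and $r$ are fixed, and $b$ has mean $\omega_j<1/4$. The conditional expected cost is thus at least $\alpha+(1-\alpha)\omega_j$. Averaging over $j$ proves (14).

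**Behavior on the true process.** Suppose that at a stage $h<H/2$, the state is $(1,1,0)$ and $\xi_h=i\notin S$. By (14), buying nothing has empirical cost at most $\frac12+\bar\omega<1$. Buying an amount $\alpha>0$ has empirical cost at least
$$\alpha+(1-\alpha)\big(\tfrac12+\bar\omega\big)>\tfrac12+\bar\omega.$$
Every $0$-SAA policy therefore waits, pays $1/2$, and remains at $(1,1,0)$.

With probability at least $1-(H/2)n/N\ge1/2$, none of the first $H/2-1$ true goods belongs to $S$. All costs are nonnegative, so $J(\pi)\ge\frac14(H/2-1)$. On the other hand, buying at the first stage and never selling shows that $J_\star\le1$. For $H\ge20$, we conclude that
$$J(\pi)-J_\star\ge\frac H8-\frac54\ge\frac H{16}.\qquad∎$$
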